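# How far periodic line switching can beat the best fixed topology of a linearized power grid: a sharp inertia threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathcal H_2$ analysis of transmission switching by Han and Hill, no fixed topology outperforms the one with all lines in service. This paper studies how far a periodic open-loop schedule can go below that value. The grid is lossless and linearized, with a fixed reference bus, a uniform disturbance-to-damping ratio and one operating point common to all topologies. Let $n$ be the number of buses, $\rho$ the condition number of the damping-scaled Laplacian, and $q$ the largest value of inertia × branch weight / damping² over the generators. Under the restriction $q\le1$, the largest improvement factor over all grids and metric weights is $\Theta(\min\{n,1+\ln\rho\})$. For every $q>1$, it is unbounded for a fixed number of buses, depending on $q$, and grows at least as a power of $\rho$. The examples use fast switching and metric weights concentrated on one branch.

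## 1. Introduction

As inverters replace synchronous machines, network structure becomes an attractive resource for suppressing angle and frequency fluctuations. Han and Hill (2020) measured these fluctuations by an $\mathcal H_2$ norm and bounded it in terms of Laplacian matrices, extending Poolla et al. (2017). For uniform disturbance-to-damping ratios their bounds coincide and decrease with each line weight. Wang et al. (2021) gave branchwise versions and observed that the variance across a bridge is unaffected by reinforcement elsewhere. At a given operating point, the grid with all lines in service is therefore a floor for any method that selects a fixed topology, including that of Bhela et al. (2021).

Topology can also vary in time. Switching is used to stabilize grids after a disturbance (Caldwell and Murphey, 2017; Han et al., 2026). Fast switching with fixed node parameters reproduces the averaged network (Stilwell et al., 2006). Zhang and Strogatz (2021) showed that periodic networks can synchronize when no static network with the same coupling budget does. Periodic driving and nonreciprocal coupling can also cool physical systems (Freitas et al., 2020; Loos et al., 2022). None of these works determines how far blind on/off switching can beat the network in which every line is permanently on.

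The contributions of this paper are threefold:

- For $q\le1$, every schedule is stable and improves on the floor by a factor of at most $O(\min\{n,1+\ln\rho\})$.
- This order is attained without any inertia, with only one dispatchable line in service at a time.
- For every $q>1$, a grid of fixed size with one generator besides the reference can achieve an arbitrarily large factor.

In both constructions, the variance that is reduced is the variance across a bridge.

## 2. Dynamic Models

We use the structure-preserving model of Han and Hill (2020). The reference generator has angle zero. The other $n$ buses are load buses and generator buses, and "generator" below excludes the reference. The reference and each generator have exactly one branch, which is permanent and leads to a load bus. For generator $g$, this branch has weight $b_g$ and leads to bus $\bar g$.

Some lines between load buses are dispatchable. A *schedule* is a periodic, piecewise constant choice of the lines in service that keeps the grid connected. It is independent of the disturbances.

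**Assumption 1.** All topologies share the operating point, as in an unloaded grid, and all linearized branch weights are positive.

Let $L(t)$ be the weighted Laplacian with the reference row and column deleted. Let $\bar L\succeq L(t)$ be its value with all lines in service. The angle deviations satisfy
$$M\ddot\theta+D\dot\theta+L(t)\theta=\Lambda^{1/2}u. \tag{1}$$
Here $D=\operatorname{diag}(d_i)\succ0$, the inertia matrix $M=\operatorname{diag}(m_i)$ is positive exactly at generators, and $u$ is unit white noise. Write $\omega_g=\dot\theta_g$.

**Assumption 2.** The disturbance-to-damping ratio is uniform. We normalize it so that $\Lambda=2D$.

Let $\mu$ and $\nu$ be the smallest and largest eigenvalues of $D^{-1}\bar L$, and define
$$\rho=\nu/\mu,\qquad q_g=m_gb_g/d_g^2,\qquad q=\max_g q_g,$$
with $q=0$ if there is no generator. The condition $q\le1$ means that each generator, swinging against a fixed terminal, has damping ratio at least $1/2$.

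## 3. Synchronization performance metrics

Let $\langle\cdot\rangle$ denote the mean over one period. For fixed positive weights, the steady-state metric is
$$\mathcal S=\Big\langle\mathbb E\Big[\sum_{(i,j)}W_{1,ij}(\theta_i-\theta_j)^2+\sum_gW_{2,g}\,\omega_g^2\Big]\Big\rangle .$$
The first sum runs over all branches, whether in service or not. This is the squared $\mathcal H_2$ norm of the periodic system. We set $\mathcal S=\infty$ unless (1) is exponentially stable.

For a fixed topology, the angles have covariance $L^{-1}\succeq\bar L^{-1}$ and $\omega_g$ has variance $1/m_g$. Let $c_{ij}$ be the reduced incidence vector of branch $(i,j)$. The best fixed topology thus has the value found by Han and Hill,
$$\mathcal S_0=\sum_{(i,j)}W_{1,ij}\,c_{ij}^T\bar L^{-1}c_{ij}+\sum_gW_{2,g}/m_g .$$
We call $\mathcal S_0/\mathcal S$ the *gain* of a schedule. Assumptions 1 and 2 apply to all results below.

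## 4. Impact of periodic switching on the metric

### 4.1 Bounds of the gain

**Theorem 1.** *(Low-inertia bounds)* If $q\le1$, every schedule is exponentially stable and
$$\mathcal S_0/\mathcal S\le\min\{72n,\ 27(2+\ln\rho)\}.$$
If there is no generator, then also $\mathcal S_0/\mathcal S\le n$.

**Proof.** *Step 1: a common Lyapunov function.* Put $\tau_g=m_g/d_g$ and $\eta_g=\tau_g\omega_g$, with $\eta_i=0$ at load buses. Let $\psi=\theta+\eta$. Unforced solutions satisfy
$$D\dot\psi=-L\theta,\qquad d_g\dot\eta_g=-(L\theta)_g-\frac{b_g}{q_g}\eta_g=b_g\big[\psi_{\bar g}-\psi_g-(q_g^{-1}-1)\eta_g\big]. \tag{2}$$
Give the state $x=(\psi,(\eta_g)_g)$ the norm $\|x\|^2=\psi^TD\psi+\eta^TD\eta$. Since $\eta^TL\eta=\sum_gb_g\eta_g^2$,
$$\mathcal D:=-\tfrac12\tfrac{d}{dt}\|x\|^2=\psi^TL(t)\psi+\sum_gb_g(q_g^{-1}-1)\eta_g^2\ge0 .$$
The Cauchy–Schwarz inequality applied to the last expression in (2) gives
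$$\sum_gm_g\dot\eta_g^2\le\sum_gb_g\big[(\psi_{\bar g}-\psi_g)^2+(q_g^{-1}-1)\eta_g^2\big]\le\mathcal D. \tag{3}$$

The matrices $L(t)$ are uniformly positive definite, and $\tau_g\dot\theta_g=\psi_g-\theta_g$ is a stable filter. Hence $\int_0^\infty\|x\|^2\le C\|x(0)\|^2$, with $C$ independent of the starting time. Since $\|x\|$ is nonincreasing, exponential stability follows.

*Step 2: frequencies.* A unit impulse at generator $g$ produces $\psi_g=\eta_g=1/d_g$, with all other coordinates zero. Thus $\int\mathcal D=1/d_g$, and (3) gives $\int\dot\eta_g^2\le1/(m_gd_g)$. From $\eta_g(0)^4\le4\int\eta_g^2\int\dot\eta_g^2$ we obtain $\int\omega_g^2\ge1/(4m_gd_g)$.

The noise at $g$ has intensity $2d_g$. It alone therefore contributes at least $1/(2m_g)$ to $\langle\mathbb E\omega_g^2\rangle$, which is half the static value.

*Step 3: reciprocity.* Fix a branch with incidence vector $c$, and put
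$$R=c^T\bar L^{-1}c,\qquad V=\langle\mathbb E(c^T\theta)^2\rangle.$$
It remains to bound $R/V$. Let $x_c$ be the state with $D\psi=c$ and all generator angles zero. Let $z(s)$ solve $Mz''+Dz'+L(t-s)z=0$ from $x_c$.

If $\theta(r)$ solves (1) with right-hand side $f(r)$, then, evaluating $z$ at $t-r$,
$$\tfrac{d}{dr}\big[z^TM\dot\theta+(Dz+Mz')^T\theta\big]=z^Tf .$$
At $r=t$ the bracket equals $c^T\theta(t)$. Consequently $\mathbb E(c^T\theta(t))^2=2\int_0^\infty z^TDz\,ds$.

From now on we work with the time-reversed schedule, to which Step 1 also applies. For its unforced solution started from $x_c$ at time $t$, with elapsed time $s$, put
$$Z=\int_0^\infty\theta^TD\theta\,ds,\qquad E=\int_0^\infty\|x\|^2ds .$$
Then $V=2\langle Z\rangle$, and integration by parts gives $\int s\mathcal D\,ds=E/2$.

*Step 4: $E\le36Z$.* Define
$$H=\sum_gd_g\int\eta_g^2,\qquad J=\sum_gm_g\int s\,\dot\eta_g^2 .$$
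Since $\theta_g(0)=0$, we have $\int\theta_g\eta_g=0$, so $E=Z+2H$. Together with (3), this gives $H,J\le E/2$.

For one generator, drop the index and let $w(s)=1-e^{-8s/\tau}$. Then $w+\tau\dot w/8=1$, $\ddot w\le0$ and $w^2\le4s/\tau$. Integration by parts yields
$$\int w\eta^2=-\tau\int w\theta\dot\eta+\frac{\tau^2}{2}\int\ddot w\,\theta^2,\qquad \frac\tau8\int\dot w\,\eta^2=-\frac\tau4\int w\eta\dot\eta .$$
Add these identities, multiply by $d_g$, sum over $g$ and apply Cauchy–Schwarz. The result is
$$H\le2\sqrt{ZJ}+\tfrac12\sqrt{HJ}.$$
Therefore $E/2-Z\le\sqrt{8ZE}$, which forces $E\le36Z$. Without generators, $E=Z$.

*Step 5: a test functional.* Let $v=\bar L^{-1}c$. We claim that there is a linear functional $\phi$ of the state such that, along unforced solutions,
$$\phi(x_c)=R,\qquad\dot\phi=-v^TL(t)\psi,\qquad\phi^2\le R\|x\|^2/\mu. \tag{4}$$

If the branch is not a generator branch, take $\phi=v^TD\psi$. Here $v_g=v_{\bar g}$ for all $g$, so $v^TL\theta=v^TL\psi$. Also $v^TDv\le R/\mu$, which gives (4).

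For the branch of generator $g$, we have $c=e_g-e_{\bar g}$, $v=e_g/b_g$ and $R=1/b_g$. Take
$$\phi=(d_g/b_g)\big[(1-q_g)\psi_g+q_g\eta_g\big].$$
Then (4) follows from (2), $0<q_g\le1$ and $b_g=\bar L_{gg}\ge\mu d_g$.

In both cases $v^TL(t)v\le R$, so
$$\dot\phi^2\le R\,\psi^TL(t)\psi\le R\min\{\mathcal D,\ \nu\|x\|^2\}. \tag{5}$$

*Step 6: the logarithmic bound.* By (4) and (5),
$$\int\big[\mu\phi^2+(2s+1/\nu)\dot\phi^2\big]ds\le3RE.$$
Apply Cauchy–Schwarz to $R=\int e^{-\mu s}(\mu\phi-\dot\phi)\,ds$ to get
$$R^2\le\frac{3RE}{2}\Big(1+\int_0^\infty\frac{e^{-r}}{r+1/\rho}\,dr\Big).$$
Splitting at $r=1$ bounds the last integral by $\ln(1+\rho)+0.22\le1+\ln\rho$. Since $\langle E\rangle\le18V$, we obtain $R\le27(2+\ln\rho)V$.

*Step 7: the dimension bound.* In orthonormal coordinates write $\dot x=A(t)x$, with transition matrix $\Phi$ and state dimension $n_x\le2n$. Let $P=-(A+A^T)/2$ and write $\dot\phi=a(t)^Tx$. By (5), $aa^T\preceq RP$.

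The periodic matrix
$$Q(t)=\int_0^\infty\Phi(t,t-s)\Phi(t,t-s)^Tds$$
satisfies $\dot Q=AQ+QA^T+I$. Taking the trace and averaging gives $\langle\operatorname{Tr}PQ\rangle=n_x/2$. Hence $\langle a^TQa\rangle\le Rn_x/2$.

Now use $R=-\int\dot\phi$ and split each trajectory at its midpoint:
$$R=-2\int_0^\infty\big[\Phi(t+2s,t+s)^Ta(t+2s)\big]^T\,\Phi(t+s,t)x_c\,ds .$$
Average over $t$ and apply Cauchy–Schwarz. Period means are invariant under time shifts, so
$$R^2\le4\langle a^TQa\rangle\langle E\rangle\le2n_xR\langle E\rangle.$$
This gives $R\le72nV$. Without generators, $n_x=n$ and $2\langle E\rangle=V$, so $R\le nV$. Summing the branch and frequency bounds with their weights completes the proof. ∎

**Remark 1.** Variances increase with $\Lambda$. For nonuniform ratios, the resulting lower bound on $\mathcal S$ therefore holds after multiplication by $\frac12\min_i\Lambda_i/d_i$. For $q\le1$, this extends the lower bound of Han and Hill to all schedules, at the cost of the factor in Theorem 1.

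### 4.2 Role of the switching order

**Proposition 2.** *(Time reversal)* Suppose there is no generator, and let $\mathcal S^{\rm rev}$ be the metric of the reversed schedule. Then $\mathcal S\,\mathcal S^{\rm rev}\ge\mathcal S_0^2$. In particular, a time-symmetric schedule has gain at most one.

**Proof.** Rescale coordinates so that $D=I$, and keep the notation $c,v,R,V$. Let $y$ be the periodic solution of $\dot y=-L(t)y+c$. Then $\langle Ly\rangle=c$ and $\langle y^TLy\rangle=\langle c^Ty\rangle$. Thus $R=\langle v^TLy\rangle\le\sqrt{R\langle c^Ty\rangle}$.

With $\Phi$ the transition matrix of $-L(t)$, it follows that
$$R\le\langle c^Ty\rangle=2\int_0^\infty\big\langle c^T\Phi(t+s,t)\,\Phi(t,t-s)c\big\rangle ds\le\sqrt{V\,V^{\rm rev}}.$$
The last step uses the fact that reversing the schedule transposes the transition matrices. Sum over branches and apply Cauchy–Schwarz once more. ∎

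## 5. Selector-based switching approach

### 5.1 Selectors

Consider $K$ *slow* load buses, joined into a connected graph by permanent lines. The reference is attached to slow bus $o$ by a branch of weight 1. Under every fixed topology, $\theta_o$ has variance 1.

A *selector* is a further load bus, possibly carrying a generator. It has dispatchable lines of a common weight $\beta$ to slow buses, and exactly one of them is in service at any time. The choice is a 1-periodic function of the fast time $s=t/\epsilon$. Dampings in a selector have the form $\epsilon\hat d$, and the inertia has the form $\epsilon^2\hat m$, so $q$ does not depend on $\epsilon$. We use at most two selectors.

Let $x$ now collect the slow angles, and let $y$ collect the selectors' angles and scaled frequencies $\epsilon\omega_g$. Then (1) becomes
$$\dot x=A_{11}(s)x+A_{12}(s)y+B_1u_1,\qquad\epsilon\dot y=A_{21}(s)x+A_{22}y+\sqrt\epsilon\,B_2u_2 .$$
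Here $B_1B_1^T=2D_{\rm s}^{-1}$, where $D_{\rm s}$ contains the slow dampings. The matrix $A_{22}$ is constant. It is Hurwitz because each selector, with its terminal held at zero, is a fixed connected grid.

Hold the slow angles at a constant vector $x$ and let a selector reach its periodic regime. The mean powers that it draws from the slow buses are linear in $x$, and we call this linear map its *mean matrix*. Let $\mathcal K$ be the sum of the mean matrices and the reduced Laplacian of the permanent branches on the slow buses and the reference. It does not depend on $\epsilon$ or $D_{\rm s}$.

The next lemma combines graded diagonal scaling (Fisher and Fuller, 1958) with a standard two-time-scale transformation (Kokotović et al., 1986). Matrix norms are spectral norms.

**Lemma 3.** *(Gain of a selector grid)* Let $X\succ0$ and $\mathcal K_*$ be such that $T=\mathcal K_*X$ is lower triangular with unit diagonal. For $0<\sigma\le1/4$ put
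$$\kappa=1+\frac{2\max_{ij}|T_{ij}|}{\sigma},\qquad\zeta=\frac{\sigma}{2\kappa^K\|X\|}.$$
Suppose that $\|\mathcal K-\mathcal K_*\|\le\zeta$ and that slow bus $j$ has damping $\kappa^{2j}$. Then, for suitable $\epsilon$ and positive metric weights, the schedule is exponentially stable and
$$\mathcal S_0/\mathcal S\ge(1-3\sigma)/X_{oo}.$$

Moreover, one can ensure $\rho\le\Omega^{C}$ with an absolute constant $C$, whenever $\Omega\ge2$ satisfies the following:

- $\Omega$ bounds $K$, $1/\sigma$, $\|X\|$ and $1/X_{oo}$;
- all branch weights, slow dampings and hatted parameters lie in $[1/\Omega,\Omega]$;
- $\|e^{A_{22}s}\|\le\Omega e^{-s/\Omega}$ for $s\ge0$.

**Proof.** The $r$th subdiagonal of $D_{\rm s}^{-1/2}TD_{\rm s}^{1/2}$ is that of $T$ multiplied by $\kappa^{-r}$. This matrix is therefore within $\sigma/2$ of $I$, and
$$\|D_{\rm s}^{-1/2}\mathcal KXD_{\rm s}^{1/2}-I\|\le\sigma.$$
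With $\bar A=-D_{\rm s}^{-1}\mathcal K$ and $X_1=X/(1-2\sigma)$, we get
$$\bar AX_1+X_1\bar A^T+B_1B_1^T\preceq-2\sigma D_{\rm s}^{-1}. \tag{6}$$

Let $\Pi(s)=\int_0^\infty e^{A_{22}r}A_{21}(s-r)\,dr$, so that $\Pi(s)x$ is the periodic regime for constant $x$. By the definition of $\mathcal K$, the matrix $\hat A=A_{11}+A_{12}\Pi$ has mean $\bar A$. Define the periodic matrices
$$U_1(s)=\int_0^s(\hat A-\bar A),\qquad U_2(s)=-\int_0^\infty A_{12}(s+r)e^{A_{22}r}dr .$$
They satisfy $U_1'=\hat A-\bar A$ and $U_2'+U_2A_{22}=A_{12}$.

Set $\tilde y=y-\Pi x$ and $\tilde x=x-\epsilon U_1x-\epsilon U_2\tilde y$. Differentiation gives
$$\begin{aligned}
\dot{\tilde x}&=\bar Ax+B_1u_1+\epsilon(U_2\Pi-U_1)\dot x-\sqrt\epsilon\,U_2B_2u_2,\\
\dot{\tilde y}&=\epsilon^{-1}A_{22}\tilde y-\Pi\dot x+\epsilon^{-1/2}B_2u_2,
\end{aligned}$$
where $\dot x=\hat Ax+A_{12}\tilde y+B_1u_1$. Let $\mathcal A(t)$ and $\mathcal N(t)$ be the drift matrix and noise intensity in these variables.

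Let $X_2\succ0$ solve $A_{22}X_2+X_2A_{22}^T+B_2B_2^T=-I$, and put $\mathcal X=\operatorname{diag}(X_1,X_2)$. By (6),
$$\mathcal A\mathcal X+\mathcal X\mathcal A^T+\mathcal N\preceq\begin{bmatrix}-2\sigma D_{\rm s}^{-1}+O(\epsilon)&O(1)\\O(1)&-\epsilon^{-1}I+O(1)\end{bmatrix}.$$
The integral formulas bound $\Pi$, $U_1$, $U_2$ and $X_2$, and hence every implied constant, by a fixed power of $\Omega$.

Take $\epsilon=\Omega^{-C'}$ with $C'$ a large absolute constant. By a Schur complement, the right-hand side is then uniformly negative definite. The system is therefore exponentially stable, and its steady-state covariance is at most $\mathcal X$. In particular,
$$\mathbb E\theta_o^2\le\frac{X_{oo}}{1-2\sigma}+O(\epsilon)<\frac{X_{oo}}{1-3\sigma}.$$

Give the reference branch metric weight 1 and make all other metric weights sufficiently small. Since $\mathcal S_0\ge1$, the gain bound follows. Finally, $\nu\le2n\Omega^2/\epsilon$ and $\mu\ge1/(n\Omega)^2$, with $n\le K+4$. This bounds $\rho$. ∎

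A selector without a generator acts like a switched capacitor. Ordered commutation of capacitors is a known source of nonreciprocity (Reiskarimian and Krishnaswamy, 2016), and we need the following quantitative form.

**Lemma 4.** *(Directed Laplacians)* Let $F\in\mathbb R^{K\times K}$, $K\ge2$, have nonpositive off-diagonal entries and zero row and column sums. For $0<\zeta\le1$, some selector without a generator has mean matrix within $\zeta/2$ of $F$. Its parameters $\beta$ and $1/\hat d$ are at least 1 and at most polynomial in $K$, $\|F\|$ and $1/\zeta$.

**Proof.** The flows $-F_{ji}$ on the arcs $i\to j$ form a circulation. It is a nonnegative combination of at most $K^2$ directed cycles. Round the coefficients down to multiples of $1/p$, and add a cycle through all buses with coefficient $1/p$. This changes $F$ by at most $2(K^2+1)/p$.

Multiplying the flows by $p$ gives a connected Eulerian multigraph with $\ell\le pK(\|F\|+1)$ arcs. Let the selector follow an Euler tour, spending fast time $1/\ell$ on each visit, and take $\hat d=1/p$.

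If $\|x\|\le1$, its angle stays in $[-1,1]$ and ends each visit within $2e^{-\beta p/\ell}$ of the angle of the visited bus. The energy drawn during a visit is $\hat d$ times the change of the selector's angle. For a move $i\to j$, this is $(x_j-x_i)/p$ up to an error of $4e^{-\beta p/\ell}/p$.

Summing over the tour gives the rounded matrix, with error at most
$$4(\ell/p)e^{-\beta p/\ell}\le4(\ell/p)^2/\beta.$$
Polynomially large $p$ and $\beta$ make both errors at most $\zeta/4$. ∎

### 5.2 Grids without inertia

**Theorem 5.** *(Linear gain)* There is an absolute constant $C$ with the following property. For every $n\ge3$, some grid with $n$ load buses and no generator, with suitable metric weights, has a schedule satisfying
$$\mathcal S_0/\mathcal S\ge(n-1)/10,\qquad\ln\rho\le Cn.$$
Exactly one dispatchable line is in service at any time.

**Proof.** Take $K=n-1$ slow buses, one selector and $o=1$. Put
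$$\alpha=\frac{\pi}{2K},\qquad\Gamma_k=\sin^2k\alpha\quad(0\le k\le K),\qquad f_k=\frac1{\Gamma_{k-1}}-1\quad(2\le k\le K+1).$$
Thus $K^2\ge f_2>\dots>f_{K+1}=0$. Define $\mathcal K_*$ by
$$(\mathcal K_*x)_1=x_1+\sum_{j=2}^K(f_j-f_{j+1})(x_1-x_j),\qquad(\mathcal K_*x)_j=f_j(x_j-x_{j-1})\quad(j\ge2).$$
The matrix $F=\mathcal K_*-e_1e_1^T$ satisfies the hypotheses of Lemma 4. Its arcs climb $1\to2\to\cdots$ and fall back to 1, as in the winning-streak Markov chain (Levin et al., 2009).

For $1\le k\le K$ define
$$r_k=1-\frac{\Gamma_{k-1}}{\Gamma_k},\qquad a_k=\frac{1-\Gamma_{k-1}}{\Gamma_k},\qquad v_k=e_k+r_k\sum_{j<k}e_j .$$
For $k\ge2$ we have $r_k(1+f_k)=f_k-f_{k+1}$ and $f_k(1-r_k)=a_k$. Also $a_1=1+f_2$. It follows that
$$\mathcal K_*v_k=a_ke_k-f_{k+1}e_{k+1},$$
where the last term is absent for $k=K$.

Let $X=\sum_kv_kv_k^T/a_k\succ0$. The first row of $T=\mathcal K_*X$ is $v_1^T$, and row $k\ge2$ is $v_k^T-(f_k/a_{k-1})v_{k-1}^T$. Since
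$$f_k/a_{k-1}=(1-\Gamma_{k-1})/(1-\Gamma_{k-2})\in[0,1],$$
the matrix $T$ is unit lower triangular with entries in $[-1,1]$. Furthermore, $a_k\ge\sin^2\alpha\ge K^{-2}$, so $\|X\|\le K^4$.

Next,
$$\Gamma_k-\Gamma_{k-1}=\sin\alpha\,\sin\big((2k-1)\alpha\big)\le2\sin\alpha\,\sin(k\alpha)\cos\big((k-1)\alpha\big).$$
The first entry of $v_k$ is $r_k$, so
$$X_{11}=\sum_{k=1}^K\frac{(\Gamma_k-\Gamma_{k-1})^2}{\Gamma_k(1-\Gamma_{k-1})}\le4K\sin^2\alpha\le\frac{\pi^2}{K}.$$

Take $\sigma=1/300$ in Lemma 3. Then $\kappa=601$ and $1/\zeta=e^{O(K)}$. Realize $F$ within $\zeta/2$ by Lemma 4. Join the slow buses by a permanent path with line weights $\zeta/8$, whose Laplacian has norm at most $\zeta/2$.

Now $\|\mathcal K-\mathcal K_*\|\le\zeta$, and we may take $\Omega=e^{O(K)}$. Lemma 3 gives $\ln\rho=O(K)$ and a gain of at least $0.99K/\pi^2\ge K/10$. ∎

### 5.3 Grids above the inertia threshold

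**Theorem 6.** *(Unbounded gain)* For every $q>1$ there are $n_0(q)$ and $C(q)$ with the following property. For every $\gamma\ge2$, some grid with $n_0(q)$ buses, with suitable metric weights, has an exponentially stable schedule satisfying
$$\mathcal S_0/\mathcal S\ge\gamma,\qquad\rho\le\gamma^{C(q)}.$$
The grid has exactly one generator, and $q_g=q$ for that generator.

**Proof.** *Step 1: a selector with a negative eigenvalue.* Take a selector with $\hat d=1$. Let it carry a generator with $b_g=1$, damping parameter $\hat d_g$ and inertia parameter $\hat m=q\hat d_g^2$. In fast time, the frequency response $Y$ from the angle of the selected bus to the power drawn is given by
$$\frac1{Y(\omega)}=\frac1\beta+\frac1{\mathrm i\omega+Y_g(\omega)},\qquad\frac1{Y_g(\omega)}=1+\frac1{\mathrm i\hat d_g\omega-\hat m\omega^2}.$$
It is bounded, since the selector is stable, and $Y(0)=0$. Moreover,
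$$\operatorname{Re}\frac1{Y_g(\omega)}=1-\frac q{1+q^2\hat d_g^2\omega^2}.$$
As $q>1$, this is negative at $\omega=2\pi$ for small $\hat d_g$. Fix such a $\hat d_g$, and then take $\beta$ large enough that $\operatorname{Re}Y(2\pi)<0$.

Divide $[0,1/2]$ into $N$ equal intervals. Let $\chi_k$ be the even, 1-periodic extension of the indicator of the $k$th interval. Connect the selector to slow bus $k$ when $\chi_k=1$, and call these $N$ buses *terminals*. The Fourier coefficients $\hat\chi_k(j)$ are real and even in $j$, so the mean matrix is
$$S_{kl}=\sum_{j\in\mathbb Z}\hat\chi_k(j)\hat\chi_l(j)\operatorname{Re}Y(2\pi j).$$
It is symmetric and has zero row sums.

Let $x_k$ be the value of $\cos2\pi s$ at the midpoint of interval $k$. As $N\to\infty$, the function $\sum_kx_k\chi_k$ converges to $\cos2\pi s$ in $L^2$. Hence $x^TSx\to\frac12\operatorname{Re}Y(2\pi)<0$. Fix $N=N(q)$ for which the least eigenvalue of $S$ is $-\lambda<0$.

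*Step 2: an effective negative line.* Add three slow buses $o,o',o''$, numbered in that order after the terminals. Choose a terminal $k_0$ at which some eigenvector for $-\lambda$ is nonzero. Join $k_0$ to $o$, and every other terminal to $o'$, by permanent lines of weight $w>\lambda$.

The sum of $S$ and the Laplacian of these lines is symmetric, has zero row sums, and has terminal block $S+wI\succ0$. Its Schur complement onto $\{o,o'\}$ is therefore the Laplacian of a single line, of weight
$$w-w^2\big[(S+wI)^{-1}\big]_{k_0k_0}.$$
This tends to $-\infty$ as $w\downarrow\lambda$. Fix $w$ so that it is negative.

Let $h=12\gamma$. Multiply all branch weights and hatted parameters introduced so far by a common factor, chosen so that the effective weight becomes $-h^2$. This changes neither $q_g$ nor the selector's block of $A_{22}$.

*Step 3: the target matrix.* On $(o,o',o'')$ define
$$\mathcal K_3=\begin{bmatrix}h&h&1-2h\\h^2-2h&h^2-h&3h-2h^2\\1+h-h^2&-h^2&2h^2-h-1\end{bmatrix}.$$
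The matrix
$$F=\mathcal K_3-e_1e_1^T+h^2(e_1-e_2)(e_1-e_2)^T$$
has zero row and column sums and nonpositive off-diagonal entries.

Let $\mathcal K_*$ be the sum of the scaled matrix from Step 2, the reference branch at $o$, and $F$ padded with zeros. Its Schur complement onto the last three buses is $\mathcal K_3$. Thus
$$\mathcal K_*=\begin{bmatrix}G&J\\J^T&\mathcal K_3+J^TG^{-1}J\end{bmatrix},\qquad G\succ0.$$

Put $v_1=(1,0,0)^T$, $v_2=(-1,1,0)^T$ and $v_3=(1/h,\ 2-2/h,\ 1)^T$. Direct multiplication gives
$$(\mathcal K_3v_1)_1=h,\qquad\mathcal K_3v_2=(0,\ h,\ -1-h)^T,\qquad\mathcal K_3v_3=(0,\ 0,\ 1/h)^T .$$
Hence
$$X_3=(v_1v_1^T+v_2v_2^T)/h+h\,v_3v_3^T$$
is positive definite, $\mathcal K_3X_3$ is unit lower triangular, and $(X_3)_{11}=3/h$. Set
$$X=\begin{bmatrix}G^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-G^{-1}J\\I\end{bmatrix}X_3\begin{bmatrix}-G^{-1}J\\I\end{bmatrix}^T\succ0 .$$
Then $X_{oo}=3/h$. The matrix $\mathcal K_*X$ is block lower triangular with diagonal blocks $I$ and $\mathcal K_3X_3$, so it is unit lower triangular.

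*Step 4: realization.* Take $\sigma=1/4$ in Lemma 3. Realize $F$ within $\zeta/2$ by a second selector from Lemma 4. Add a permanent path of weight $\zeta/8$ through the slow buses, merging parallel lines. Lemma 3 then gives stability and a gain of at least $h/12=\gamma$.

The grid has $n_0=N+6$ buses. The number $K=N+3$ depends only on $q$. Therefore $\|X\|$, $\kappa$, $1/\zeta$ and all other quantities entering $\Omega$ are bounded by powers of $h$ whose exponents depend only on $q$. This gives $\rho\le\gamma^{C(q)}$. ∎

**Corollary 7.** *(Inertia threshold)* Let $\gamma^*(n,\rho,q)$ be the supremum of the gain over all schedules, all positive metric weights, and all grids whose three parameters are at most $n$, $\rho$ and $q$.

1. If $0\le q\le1$, then $\gamma^*=\Theta(\min\{n,1+\ln\rho\})$, with absolute constants.
2. If $q>1$ and $n\ge n_0(q)$, then $\gamma^*\ge\frac12\rho^{1/C(q)}$.

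**Proof.** The upper bound is Theorem 1. For the lower bounds, apply Theorem 5 with $\min\{n,\lfloor(\ln\rho)/C\rfloor\}$ buses, and Theorem 6 with $\gamma=\rho^{1/C(q)}$. When these values are too small for the theorems to apply, use $\gamma^*\ge1$. ∎

**Remark 2.** The choice of metric weights matters. Without generators, averaging $\frac{d}{dt}\mathbb E\,\theta^TD\theta$ gives $\langle\mathbb E\,\theta^TL(t)\theta\rangle=n$. If the metric weights equal the branch weights, then $\mathcal S\ge n=\mathcal S_0$, and no schedule helps.

## 6. Numerical Example

Four load buses already show the effect. Take three slow buses and one selector with $\hat d=1/2$, which visits them in the repeating order $1,2,1,2,1,2,1,2,3$. As $\beta\to\infty$ and the permanent path becomes weak,
$$\mathcal K\to\begin{bmatrix}3&-3/2&-1/2\\-2&2&0\\0&-1/2&1/2\end{bmatrix}.$$
This is the matrix from the proof of Theorem 5 with $\Gamma_k$ replaced by $k/3$. The same formulas give
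$$X_{11}=\tfrac13+\tfrac14+\tfrac13=\tfrac{11}{12}.$$
By Lemma 3, every gain below $12/11$ is attainable. By Proposition 2, reversing the order of visits makes the metric worse than $\mathcal S_0$ by at least the same factor.

## 7. Conclusion

The $\mathcal H_2$ floor for fixed topologies can be undercut by switching that uses no measurements. When every generator satisfies $m_gb_g\le d_g^2$, the largest gain has order $\min\{n,1+\ln\rho\}$. Once one generator may exceed this threshold by any amount, the number of buses no longer bounds the gain.

The examples establish limits and are not operating proposals, since they require fast switching, widely spread parameters and a common operating point. The optimal constants below the threshold and the optimal exponent of $\rho$ above it remain open.
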